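# Smallest solutions to the inverse representation problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kern-Isberner proposed to recover the conditionals behind a positive probability distribution from its kernel, the group of multiplicative relations among its values. Her procedure may stop without a solution, and it gives no guarantee on the size of its output. Assuming, as she does, that the kernel is given, we decide in time polynomial in the number of worlds and the length of the input whether the distribution faithfully represents a set of single-elementary conditionals. If it does, we find a smallest such set. We then consider maximum entropy models of irredundant knowledge bases with rational probabilities. Fix $k$ single-elementary conditionals. Among the irredundant probability assignments with common denominator $q$ and a positive model, all but $O(q^{k-1+\varepsilon})$ are recovered by our procedure up to logical equivalence. In these cases the output is a smallest generator of the distribution, even among sets of arbitrary conditionals with real probabilities. The exponent $k-1$ cannot be lowered in general.

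## 1 Introduction

A set of probabilistic conditionals usually has many models, and the principle of maximum entropy (*ME*) selects one of them. The *inverse maxent problem* starts from a distribution $P$ and asks for conditionals whose ME-model is $P$. A complete description of $P$ always does the job, so the real task is to find few conditionals, and preferably those from which $P$ was built.

Kern-Isberner [8] approached this task through the kernel $\ker_0 P$ of multiplicative relations among the values of $P$. She assumes that the kernel is known and that $P$ represents a hidden set $\mathcal R$ of single-elementary conditionals *faithfully*, which means that the relations are exactly those imposed by the structure of $\mathcal R$. Her main result is a procedure that removes and joins conditionals according to equations derived from the kernel. If it eliminates all equations, it ends with a faithfully represented set. Equations with several factors on both sides, displayed as (12) in [8], are left as an open problem. Kern-Isberner and Fisseler [9] extended the method to sparse data, and it was implemented in CondorCKD [7]. To our knowledge, neither completeness nor a guarantee of minimum size has been obtained in this line of work.

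We keep the assumptions that $P$ is positive and that its kernel is given, and we prove the following.

- The existence of a faithfully represented set can be decided, and a *smallest* one found, in time polynomial in the number of worlds and the length of the input. The equations may have any form. If $P$ is also the ME-model of the hidden set, we find a faithfully represented generator at most twice as large as a smallest generator (Theorem 7(i), (ii)).
- Rational probabilities can force additional relations, so that faithfulness fails. We introduce the appropriate substitute, *ME-faithfulness*. Under this hypothesis the procedure recovers the hidden knowledge base up to logical equivalence, and no set of conditionals that generates $P$ is smaller (Theorem 7(iii)).
- ME-faithfulness nearly always holds. For fixed conditionals, it fails only for a fraction $O(q^{-1+\varepsilon})$ of the irredundant assignments with common denominator $q$ and a positive model (Theorem 10).

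The tools come from other fields. The minimization of faithful sets uses Lovász's matroid matching algorithm and his Gallai-type identity [10]. The lower bound for generators uses Baker's theorem [2]. The count of exceptions follows the strategy of Pila and Zannier [13], which combines arithmetic estimates, point counting and functional transcendence. The polynomial form of ME-problems with integer-valued constraints is also known, see e.g. [6].

Section 2 fixes the notation, and Section 3 derives lower bounds from the kernel. Section 4 introduces ME-faithfulness. The procedure is presented in Section 5, and the exceptions are counted in Section 6. Section 7 contains two examples, and Section 8 lists what remains open.

## 2 Notation and preliminaries

We work in a propositional language with $m$ atoms. Its set of worlds is $\Omega$, and $N=|\Omega|=2^m$. Functions on $\Omega$ are regarded as vectors in $\mathbb R^\Omega$ with the usual scalar product. The indicator vector of a formula $A$ is $\chi_A$, and $\mathbf 1=\chi_\top$. We write $AB$ for $A\wedge B$ and $\overline A$ for $\neg A$. Throughout, $P$ is a positive distribution.

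All conditionals $(B|A)$ have satisfiable antecedents. A conditional is *single-elementary* if $A$ is a conjunction of literals and $B$ is a literal. There are at most $2m3^m\le 2mN^2$ of these.

The *constraint vector* of a probabilistic conditional $(B|A)[x]$ is
$$f=\chi_{AB}-x\chi_A. \tag{1}$$
A distribution $Q$ is a model of the conditional iff $Q\cdot f=0$.

A *knowledge base* $\mathcal R^{prob}$ is a finite set of probabilistic conditionals that has a positive model. We write $\mathcal R$ for the underlying set of unquantified conditionals, and $L(\mathcal R^{prob})$ for the span of the constraint vectors. The base is *irredundant* if these vectors are linearly independent, and *rational* if its probabilities are rational. Every base can be made irredundant, without changing its models, by deleting conditionals.

The model of greatest entropy, $ME(\mathcal R^{prob})$, is unique. It is positive because $-t\log t$ has infinite slope at $0$. If it equals $P$, we call $\mathcal R^{prob}$ a *generator* of $P$. Generators may use arbitrary formulas and real probabilities. One base *entails* another if each of its models is a model of the other, and two bases are *equivalent* if they have the same models.

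**Lemma 1** *Let $P$ be a positive model of $\mathcal R^{prob}$, and let $L=L(\mathcal R^{prob})$.*

*(i) $P=ME(\mathcal R^{prob})$ iff $\log P\in\mathbb R\mathbf 1+L$.*

*(ii) $\mathcal R^{prob}$ entails $\mathcal S^{prob}$ iff $L(\mathcal S^{prob})\subseteq L$.*

*(iii) $\mathbf 1\notin L$, and $(\mathbb R\mathbf 1+L)\cap P^\perp=L$.*

*Proof.* Part (i) is the Lagrange condition, which is necessary and sufficient because entropy is concave and $P$ is positive. For (ii), take $w\in L^\perp$. For small $\delta>0$, the vector $P+\delta w$ is a positive multiple of a model. Hence the models span $L^\perp$, and (ii) follows. Part (iii) holds because $P\perp L$ and $P\cdot\mathbf 1=1$. ∎

For an irredundant base with constraint vectors $f_1,\dots,f_k$ and ME-model $P$, there is thus a unique expansion
$$\log P=\lambda_0\mathbf 1+\lambda_1f_1+\dots+\lambda_kf_k. \tag{2}$$
We call $\lambda_1,\dots,\lambda_k$ the *multipliers*. They satisfy
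$$\sum_{\omega\in\Omega} f_i(\omega)\exp\Big(\sum_{j=1}^k\lambda_jf_j(\omega)\Big)=0\qquad(1\le i\le k). \tag{3}$$
Conversely, given independent constraint vectors, any solution of (3) yields after normalization a positive model of the form (2). This model is the ME-model by Lemma 1(i). So (3) is solvable iff a positive model exists, and the multipliers are then its only solution.

## 3 Kernels and rational subspaces

We identify the free abelian group on $\Omega$ used in [8] with $\mathbb Z^\Omega$. For a set $\mathcal R$ of conditionals, let
$$V(\mathcal R)=\operatorname{span}\big(\{\mathbf 1\}\cup\{\chi_{AB},\chi_{A\overline B}:(B|A)\in\mathcal R\}\big).$$
The conditional structure $\sigma_{\mathcal R}(z)$ of $z\in\mathbb Z^\Omega$ records the numbers $z\cdot\chi_{AB}$ and $z\cdot\chi_{A\overline B}$ for $(B|A)\in\mathcal R$. The two kernels of [8] are therefore
$$\ker_0\sigma_{\mathcal R}=\mathbb Z^\Omega\cap V(\mathcal R)^\perp,\qquad 
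\ker_0P=\{z\in\mathbb Z^\Omega: z\cdot\mathbf 1=z\cdot\log P=0\}.$$
The distribution $P$ *represents $\mathcal R$ faithfully* if these groups coincide. We put
$$W(P)=(\ker_0P)^\perp,\qquad d(P)=\dim W(P)-1=N-1-\operatorname{rank}\ker_0P.$$
A subspace of $\mathbb R^\Omega$ is *rational* if it is spanned by rational vectors.

**Lemma 2** *$W(P)$ is the smallest rational subspace containing $\mathbf 1$ and $\log P$. Moreover, $P$ represents $\mathcal R$ faithfully iff $V(\mathcal R)=W(P)$.*

*Proof.* A rational subspace $U$ satisfies $U=(\mathbb Z^\Omega\cap U^\perp)^\perp$. So it contains $\mathbf 1$ and $\log P$ iff $\mathbb Z^\Omega\cap U^\perp\subseteq\ker_0P$, and in that case it contains $W(P)$. The space $W(P)$ is itself rational and contains both vectors. It follows also that $\ker_0P=\mathbb Z^\Omega\cap W(P)^\perp$. The second assertion is now clear, since $V(\mathcal R)$ is rational. ∎

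The kernel gives lower bounds on the size of generators. The stronger one rests on Baker's theorem [2, Theorem 2.1]: logarithms of algebraic numbers that are linearly independent over $\mathbb Q$ are linearly independent over the algebraic numbers.

**Proposition 3** *Let $\mathcal S^{prob}$ be any generator of $P$.*

*(i) $W(P)\subseteq V(\mathcal S)$, and hence $|\mathcal S|\ge d(P)/2$.*

*(ii) If all values of $P$ are algebraic, then $W(P)\subseteq\mathbb R\mathbf 1+L(\mathcal S^{prob})$. Hence $|\mathcal S|\ge d(P)$ and $W(P)\cap P^\perp\subseteq L(\mathcal S^{prob})$.*

*Proof.* Let $U=\mathbb R\mathbf 1+L(\mathcal S^{prob})$. By Lemma 1, $\log P\in U\subseteq V(\mathcal S)$. The space $V(\mathcal S)$ is rational and has dimension at most $2|\mathcal S|+1$, so (i) follows from Lemma 2.

For (ii), fix a world $\omega_0$ and put $y=\log P-(\log P(\omega_0))\mathbf 1\in U$. The entries of $y$ are logarithms of algebraic numbers. Choose among them a basis $\mu_1,\dots,\mu_s$ of their $\mathbb Q$-span, and write $y=\sum_j\mu_jw_j$ with $w_j\in\mathbb Q^\Omega$. By Lemma 2, $W(P)\subseteq\operatorname{span}(\mathbf 1,w_1,\dots,w_s)$.

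The probabilities in $\mathcal S^{prob}$ are conditional probabilities of $P$, so they are algebraic. Thus $U^\perp$ has a basis of vectors with algebraic entries. Each such vector $z$ satisfies $\sum_j(z\cdot w_j)\mu_j=z\cdot y=0$, and Baker's theorem gives $z\cdot w_j=0$ for all $j$. Hence all $w_j$ lie in $U$, and $W(P)\subseteq U$. The remaining claims follow by comparing dimensions and by Lemma 1(iii). ∎

## 4 Faithfulness for rational knowledge bases

Let $\mathcal R^{prob}$ be a rational base with $k$ conditionals and ME-model $P$. Its constraint vectors are rational, so Lemmas 1 and 2 give
$$W(P)\subseteq\mathbb R\mathbf 1+L(\mathcal R^{prob}). \tag{4}$$
In particular, $\dim W(P)\le k+1$. If $\dim V(\mathcal R)>k+1$, then *no* choice of rational probabilities makes $P$ a faithful representation of $\mathcal R$. This happens already for $\mathcal R=\{(b|a)\}$. The probabilities contribute relations of their own, and the natural hypothesis is that there are no further ones.

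**Definition 4** An irredundant rational knowledge base is *ME-faithful* if equality holds in (4).

**Lemma 5** *An irredundant rational knowledge base is ME-faithful iff its multipliers are linearly independent over $\mathbb Q$.*

*Proof.* By (2), an integer vector $z\perp\mathbf 1$ lies in $\ker_0P$ iff $\sum_i(z\cdot f_i)\lambda_i=0$. Equality in (4) means that this happens only when all $z\cdot f_i$ vanish. Since $\mathbf 1,f_1,\dots,f_k$ are independent rational vectors, the map $z\mapsto(z\cdot f_i)_i$ sends $\mathbb Q^\Omega\cap\mathbf 1^\perp$ onto $\mathbb Q^k$. The claim follows by clearing denominators. ∎

We will need to know that dependent multipliers satisfy a short relation. Two published estimates are used for this.

**(E1)** Consider a system of polynomial equations and inequalities in $k$ real variables, with degrees at most $\delta\ge2$ and integer coefficients of bit length at most $\tau$. The projection of its solution set to a coordinate axis is described by a Boolean combination of sign conditions on integer polynomials of degree $\delta^{O(k)}$ and coefficient bit length $\tau\delta^{O(k)}$ [3, Theorem 14.16].

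**(E2)** Let $t_1,\dots,t_k$ be positive algebraic numbers in a field of degree at most $D$, with absolute logarithmic heights at most $h$, where $h\ge1$. If their real logarithms are dependent over $\mathbb Q$, then $\sum_i r_i\log t_i=0$ for some nonzero $r\in\mathbb Z^k$ with $\max_i|r_i|\le(11kD^3h)^k$ [15, Lemma 7.19].

**Lemma 6** *Let $\mathcal R^{prob}$ be an irredundant knowledge base with $k\ge1$ conditionals and probabilities in $q^{-1}\mathbb Z$, where $q\ge2$ is an integer. Then its ME-model has algebraic values. If the base is not ME-faithful, then $\sum_ir_i\lambda_i=0$ for some nonzero $r\in\mathbb Z^k$ with $\max_i|r_i|\le q^\gamma$. Here $\gamma\ge1$ depends only on $k$ and $N$.*

*Proof.* Put $g_i=qf_i$ and $t_i=\exp(\lambda_i/q)$. The entries of $g_i$ are integers of absolute value at most $q$. By (3), $(t_1,\dots,t_k)$ is the only positive solution of
$$\sum_\omega g_i(\omega)\prod_{j=1}^k t_j^{\,g_j(\omega)+q}=0\qquad(1\le i\le k).$$
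These polynomials have degree at most $2kq$ and coefficients of absolute value at most $Nq$.

Apply (E1). The projection to the $i$-th axis is the single point $t_i$, so $t_i$ is a root of one of the nonzero polynomials that describe it. The logarithmic height of a root of an integer polynomial is at most the logarithm of the sum of the absolute values of its coefficients. Hence the degree and height of each $t_i$ are at most $q^c$, where $c$ depends only on $k$ and $N$. The field $\mathbb Q(t_1,\dots,t_k)$ has degree at most $q^{kc}$.

The values of the ME-model lie in this field, since they arise by normalizing the numbers $\prod_jt_j^{g_j(\omega)}$. The bound on $r$ follows from Lemma 5 and (E2). ∎

## 5 Discovering smallest sets of conditionals

Let $\mathcal C$ be a finite list of admissible conditionals, given by truth tables. The setting of [8] is obtained by listing the single-elementary conditionals, in which case $|\mathcal C|$ is polynomial in $N$. For $\psi=(B|A)$, put $f_\psi=\chi_{AB}-P(B|A)\chi_A$. Subsets of $\mathcal C$ are turned into knowledge bases by attaching the probabilities $P(B|A)$.

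The procedure receives $\mathcal C$, $P$, and generators of the group $\ker_0P$.

1. Compute a basis of $W=W(P)$.
2. Form $\mathcal C_1=\{\psi\in\mathcal C:V(\{\psi\})\subseteq W\}$ and $\mathcal C_2=\{\psi\in\mathcal C:f_\psi\in W\}$. Note that $\mathcal C_1\subseteq\mathcal C_2$.
3. If $V(\mathcal C_1)\ne W$, report that no subset of $\mathcal C$ is faithfully represented, and go to Step 4. Otherwise, find a largest $\mathcal M\subseteq\mathcal C_1$ with $\dim V(\mathcal M)=2|\mathcal M|+1$. Starting with $\mathcal F=\mathcal M$, scan $\mathcal C_1$ and add a conditional to $\mathcal F$ whenever this enlarges $V(\mathcal F)$. Return $\mathcal F$.
4. Scan first $\mathcal C_1$ and then $\mathcal C_2\setminus\mathcal C_1$. Keep $\psi$ whenever $f_\psi$ is independent of the vectors kept so far. Return the resulting set $\mathcal G$ and its subset $\mathcal G_1=\mathcal G\cap\mathcal C_1$.

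Step 3 uses Lovász's theorem on linear matroid matching [10], [14, Chapter 43]: from a list of pairs of rational vectors, a largest collection of pairs whose vectors are jointly independent can be found in polynomial time. We apply it to the pairs $\chi_{AB},\chi_{A\overline B}$ in $\mathbb Q^\Omega/\mathbb Q\mathbf 1$.

**Theorem 7** *The result of Step 3 is obtained from $\mathcal C$ and the kernel alone, in time polynomial in $N$, $|\mathcal C|$ and the binary length of the kernel generators. Computing $\mathcal G$ and $\mathcal G_1$ takes in addition polynomially many arithmetic operations and zero tests, starting from the values of $P$. The outputs have the following properties.*

*(i) Step 3 returns a set $\mathcal F$ iff $P$ represents some subset of $\mathcal C$ faithfully. In that case $\mathcal F$ is such a subset of minimum cardinality.*

*(ii) Suppose that $P=ME(\mathcal R^{prob})$ with $\mathcal R\subseteq\mathcal C$, and that $P$ represents $\mathcal R$ faithfully. Then $P$ represents $\mathcal G_1$ faithfully, $P=ME(\mathcal G_1^{prob})$, and $|\mathcal G_1|\le2|\mathcal S|$ for every generator $\mathcal S^{prob}$ of $P$.*

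*(iii) Suppose that $P=ME(\mathcal R^{prob})$ with $\mathcal R\subseteq\mathcal C$, and that $\mathcal R^{prob}$ is ME-faithful. Then $\mathcal G^{prob}$ is equivalent to $\mathcal R^{prob}$, and $|\mathcal G|=|\mathcal R|=d(P)$. Every generator of $P$ entails $\mathcal G^{prob}$ and has at least $|\mathcal G|$ elements.*

*The generators compared with the output in (ii) and (iii) need not be taken from $\mathcal C$.*

*Proof.* Apart from the matching in Step 3, the procedure consists of Gaussian elimination. This gives the bounds on its cost.

(i) By Lemma 2, the faithfully represented subsets of $\mathcal C$ are exactly the sets $\mathcal S\subseteq\mathcal C_1$ with $V(\mathcal S)=W$. One exists iff $V(\mathcal C_1)=W$, and then $V(\mathcal F)=W$ by construction.

Minimality is the Gallai-type argument of [10]. Each conditional added to $\mathcal M$ raises the dimension, so
$$|\mathcal F|\le|\mathcal M|+\big(d(P)-2|\mathcal M|\big)=d(P)-|\mathcal M|.$$
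Now let $\mathcal S\subseteq\mathcal C_1$ satisfy $V(\mathcal S)=W$. Build up $V(\mathcal S)$ from $\mathbb R\mathbf 1$, one conditional at a time. Each step raises the dimension by at most two. The set $\mathcal M'$ of conditionals that raise it by two satisfies $\dim V(\mathcal M')=2|\mathcal M'|+1$, so $|\mathcal M'|\le|\mathcal M|$. Therefore $d(P)\le|\mathcal S|+|\mathcal M|$, and $|\mathcal S|\ge|\mathcal F|$.

(ii) Here $\mathcal R\subseteq\mathcal C_1$, so $L(\mathcal R^{prob})\subseteq L(\mathcal G_1^{prob})$. Lemma 1(i) gives $P=ME(\mathcal G_1^{prob})$. By Proposition 3(i) and the definition of $\mathcal C_1$, we have $W\subseteq V(\mathcal G_1)\subseteq W$, which is faithfulness. The vectors $\mathbf 1$ and $f_\psi$, $\psi\in\mathcal G_1$, are independent elements of $W$. Hence $|\mathcal G_1|\le d(P)\le2|\mathcal S|$, again by Proposition 3(i).

(iii) Put $L=L(\mathcal R^{prob})$. By assumption $W=\mathbb R\mathbf 1+L$. Thus $\mathcal R\subseteq\mathcal C_2$, and Lemma 1(iii) gives
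$$W\cap P^\perp=L. \tag{5}$$
Each $f_\psi$ with $\psi\in\mathcal C_2$ lies in $W\cap P^\perp$, so these vectors span exactly $L$. Step 4 selects a basis among them. It follows that $|\mathcal G|=|\mathcal R|=d(P)$, and Lemma 1(ii) gives the equivalence.

By Lemma 6, $P$ has algebraic values (this is trivial if $\mathcal R$ is empty). For any generator $\mathcal S^{prob}$, Proposition 3(ii) and (5) now yield $|\mathcal S|\ge d(P)$ and $L\subseteq L(\mathcal S^{prob})$. The latter is the asserted entailment. ∎

In case (iii), exact arithmetic on $P$ can be avoided if a bound $q_0$ on the common denominator $q$ is known. An integer vector $w\in W$ has an expansion $w=c\mathbf 1+\sum_ic_i\,qf_i$, and $P\cdot w=c$. By Cramer's rule, $c$ is rational with denominator at most $N!\,q_0^N$. Continued fractions therefore recover $c$ from polynomially many digits of $P$. Doing this for an integer basis of $W$ yields $L$ by (5). A conditional $(B|A)\in\mathcal C$ belongs to $\mathcal C_2$ iff $\chi_{AB}-x\chi_A\in L$ for some $x$, and this $x$ is its probability. So $\mathcal G^{prob}$ is computed exactly, with a number of bit operations polynomial in the previous parameters and $\log q_0$.

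## 6 ME-faithfulness is typical

Fix $\mathcal R=\{(B_1|A_1),\dots,(B_k|A_k)\}$, with $k\ge1$ and arbitrary formulas. Write $\mathcal R[x]$ for these conditionals with probabilities $x=(x_1,\dots,x_k)$, and let
$$X=\{x\in(0,1)^k:\mathcal R[x]\text{ has a positive model and is irredundant}\}.$$
We assume $X\neq\emptyset$. For $x\in X$, let $P_x$ be the ME-model and $\lambda(x)\in\mathbb R^k$ the vector of multipliers.

*Definable* will mean definable with parameters in the real field with exponentiation. This structure is o-minimal [16], so definable sets have finite cell decompositions [5, Chapter 3].

**Lemma 8** *$X$ is open and semialgebraic, and $\lambda:X\to\mathbb R^k$ is analytic and definable.*

*Proof.* The set $X$ is semialgebraic by the Tarski–Seidenberg theorem, and (3) defines the graph of $\lambda$ over $X$. The Jacobian of (3) with respect to $\lambda$ is the Gram matrix of $f_1,\dots,f_k$ for a scalar product with positive weights, so it is invertible. By the implicit function theorem, (3) has an analytic solution near each $x\in X$. The $f_i$ remain independent near $x$. By the discussion following (3), the nearby points lie in $X$ and the local solution is $\lambda$. ∎

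We first exclude relations that hold identically in $x$. We use Ax's theorem [1, Theorem 3] in the following form. If real analytic functions $y_1,\dots,y_n$ on an open ball are linearly independent over $\mathbb Q$ modulo constants, then
$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_n,e^{y_1},\dots,e^{y_n})\ge n+\operatorname{rank}\big(\partial y_i/\partial x_j\big). \tag{6}$$
All fields here lie in the fraction field of the ring of analytic functions on the ball.

**Proposition 9** *On any open ball in $X$, the functions $\lambda_1,\dots,\lambda_k$ are algebraically independent over the field $E$ generated over $\mathbb R$ by the functions $x\mapsto P_x(\omega)$, $\omega\in\Omega$. This field contains $x_1,\dots,x_k$.*

*Proof.* We have $x_i=P_x(A_iB_i)/P_x(A_i)\in E$. Fix $\omega_0$ and consider the functions
$$y_\omega=\log\frac{P_x(\omega)}{P_x(\omega_0)}=\sum_{i=1}^k\lambda_i(x)\big(f_i(\omega)-f_i(\omega_0)\big).$$
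The entries of $f_i$ are affine in $x_i$, so $y_\omega\in E(\lambda_1,\dots,\lambda_k)$. The functions $e^{y_\omega}$ lie in $E$. They generate $E$, because $P_x(\omega)=e^{y_\omega}/\sum_\nu e^{y_\nu}$.

Choose among the $y_\omega$ a maximal family $y_1,\dots,y_n$ that is linearly independent over $\mathbb Q$ modulo constants. Each $y_\omega$ is then a constant plus a rational combination of $y_1,\dots,y_n$. This has two consequences.

First, each $e^{y_\omega}$ is algebraic over $\mathbb R(e^{y_1},\dots,e^{y_n})$, so $\operatorname{trdeg}_{\mathbb R}E\le n$. Second, $P_x$, and with it $x$, is a smooth function of $(y_1,\dots,y_n)$. By the chain rule, the Jacobian in (6) has rank $k$. Thus
$$n+k\le\operatorname{trdeg}_{\mathbb R}E(\lambda_1,\dots,\lambda_k)\le n+\operatorname{trdeg}_EE(\lambda_1,\dots,\lambda_k),$$
which proves the claim. ∎

Proposition 9 implies that the multipliers are independent over $\mathbb Q$ outside a null set. That alone does not suffice, since a null set may contain every rational point. We pass to rational points by Pila's refinement [11, Theorem 3.6] of the Pila–Wilkie theorem [12]; see also [4, Theorem 8.4]. The part we need is the following.

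**(PW)** Let $Z\subseteq\mathbb R^n$ be definable and let $\eta>0$. There are a constant $c$ and finitely many definable families of subsets of $Z$, whose members are called *blocks*, with two properties. Each block is a relatively open subset of a semialgebraic set. For each $T\ge1$, at most $cT^\eta$ blocks suffice to cover the rational points of $Z$ whose coordinates have numerators and denominators bounded in absolute value by $T$.

**Theorem 10** *For every $\varepsilon>0$ there is a constant $c$, depending on $\varepsilon$, $\mathcal R$ and the language, such that for all integers $q\ge2$,*
$$\#\{x\in X\cap q^{-1}\mathbb Z^k:\mathcal R[x]\text{ is not ME-faithful}\}\le c\,q^{k-1+\varepsilon}.$$
*The total number of points in $X\cap q^{-1}\mathbb Z^k$ is $(\operatorname{vol}X+o(1))\,q^k$ as $q\to\infty$, and $\operatorname{vol}X>0$.*

*Proof.* The last sentence holds because $X$ is nonempty, open and bounded, and its boundary, being that of a semialgebraic set, is null. For the main estimate, consider the definable set
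$$Z=\{(x,r)\in X\times(\mathbb R^k\setminus\{0\}):r\cdot\lambda(x)=0\},$$
and let $\pi(x,r)=x$. Apply (PW) to $Z$ with $\eta=\varepsilon/\gamma$, where $\gamma$ is the constant of Lemma 6.

*Each block projects to a null set.* Let first $Y\subseteq Z$ be semialgebraic, and suppose that $\pi(Y)$ has an interior point. By semialgebraic choice, there is a semialgebraic map $r$ on $\pi(Y)$ with $(x,r(x))\in Y$. On a suitable open ball this map is analytic. Its components are algebraic over $\mathbb R(x_1,\dots,x_k)\subseteq E$, they are not all zero, and they satisfy $\sum_ir_i\lambda_i=0$. This contradicts Proposition 9, since algebraic independence persists over algebraic extensions. So the semialgebraic set $\pi(Y)$ has empty interior and is null.

A block is relatively open in a semialgebraic set, so it is a countable union of intersections of that set with open boxes. These intersections are semialgebraic subsets of $Z$. Hence the projection of the block is null.

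*Each projected block contains $O(q^{k-1})$ grid points.* The projections of the blocks form finitely many definable families. By cell decomposition of these families, there is a constant $c'$ such that every projection is a union of at most $c'$ cells. None of these cells is open. On a cell that is not open, some coordinate is a function of the preceding ones. Such a cell in $(0,1)^k$ therefore contains at most $q^{k-1}$ points of $q^{-1}\mathbb Z^k$.

*Few blocks are needed.* Let $x\in X\cap q^{-1}\mathbb Z^k$ be such that $\mathcal R[x]$ is not ME-faithful. By Lemma 6, $x$ is the projection of a rational point of $Z$ with numerators and denominators bounded by $T=q^\gamma$. All these points lie in $O(T^\eta)=O(q^\varepsilon)$ blocks. Each block accounts for at most $c'q^{k-1}$ values of $x$, and the estimate follows. ∎

Together with Theorem 7(iii), this gives our answer to the inverse maxent problem.

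**Corollary 11** *Let $\mathcal R\subseteq\mathcal C$ and $\varepsilon>0$ be fixed. For all but $O(q^{k-1+\varepsilon})$ of the assignments $x\in X\cap q^{-1}\mathbb Z^k$, the procedure applied to $P_x$ and its kernel returns a knowledge base $\mathcal G^{prob}$ equivalent to $\mathcal R[x]$. This base is a generator of $P_x$ of minimum cardinality, and it is entailed by every generator of $P_x$.*

The exponent $k-1$ cannot be lowered in general. Take $\mathcal R=\{(a_1|\top),\dots,(a_k|\top)\}$ with distinct atoms, and let $q$ be even. There are $(q-1)^{k-1}$ assignments with $x_1=1/2$. For each of them, deleting the first conditional gives a smaller, inequivalent base with the same ME-model. All these assignments are exceptions to both Theorem 10 and Corollary 11.

## 7 Examples – unsolved equations and hidden probabilities

**Example 12** Over the atoms $a,b,c$, let $P$ be proportional to $2^{\chi_a}3^{\chi_b}5^{\chi_c}7^{\chi_{ac}}11^{\chi_{bc}}$. By unique factorization,
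$$W(P)=\operatorname{span}(\mathbf 1,\chi_a,\chi_b,\chi_c,\chi_{ac},\chi_{bc}),\qquad d(P)=5.$$
In multiplicative notation, the kernel is generated by
$$\frac{abc\cdot\overline a\overline bc}{a\overline bc\cdot\overline abc}\qquad\text{and}\qquad\frac{ab\overline c\cdot\overline a\overline b\overline c}{a\overline b\overline c\cdot\overline ab\overline c}.$$
For the consequent $c$, both give the equation $\mathbf b_{c,0}\mathbf b_{c,3}\equiv_g\mathbf b_{c,1}\mathbf b_{c,2}$ in the notation of [8]. This is of the type left open there. The procedure of [8] therefore retains all four basic conditionals with consequent $c$. These separate all worlds, so the kernel of its output remains trivial and never reaches $\ker_0P$.

In our Step 3 we may take $\mathcal M=\{(c|a),(c|b)\}$, which is largest because $\dim W(P)=6$. Adding $(c|\top)$ gives a smallest faithfully represented set, with three elements. With a suitable scanning order, Step 4 selects
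$$(c|\top),\quad(a|c),\quad(a|\overline c),\quad(b|c),\quad(b|\overline c).$$
Together with $\mathbf 1$, their constraint vectors span $W(P)$, so they generate $P$. By Proposition 3(ii), no four conditionals do. Thus a faithfully represented set need not be a generator, which is why Steps 3 and 4 are separate. ∎

**Example 13** The table in Section 6 of [8] agrees to within $0.0002$ with the ME-model $P$ of
$$\mathcal R^{prob}=\{(b|a)[0.8],\ (b|c)[0.7]\}.$$
In [8], three relations are used and four conditionals are obtained. By (4), the kernel of the exact model has rank at least five. For instance, $P(ab\overline c)^4P(a\overline b\overline c)=P(\overline ab\overline c)^5$.

We verify that $\mathcal R^{prob}$ is ME-faithful. With $u=e^{\lambda_1/5}$ and $v=e^{\lambda_2/10}$, system (3) reads
$$u^5=\frac{4(1+v^{-7})}{1+v^3},\qquad v^{10}=\frac{7(1+u^{-4})}{3(1+u)}. \tag{7}$$
Taking fifth and tenth roots of the right-hand sides defines a continuous map of $[1.2,1.35]\times[1.01,1.06]$ into itself, as one checks at the endpoints by monotonicity. This map has a fixed point, which is the unique positive solution. Hence $u>v^2>1$.

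Suppose that the multipliers are dependent over $\mathbb Q$. Then $u=w^i$ and $v=w^j$ with a real $w>1$ and integers $i>2j>0$. After clearing denominators, the first equation of (7) shows that $w$ is an algebraic integer dividing $4$, and the second shows that $w$ divides $7$. So $w$ is a unit. Cancelling $1+v$ in the first equation gives
$$u^5v^7(1-v+v^2)=4(1-v+v^2-v^3+v^4-v^5+v^6).$$
Thus $4$ divides the nonzero algebraic integer $1-v+v^2$. Under some complex embedding we therefore have $|1-v+v^2|\ge4$, and so $|v|>1.3$. Under the same embedding, the last equation gives $|u|^5|v|\le7$. But $|u|^5|v|\ge|v|^{11}>1.3^{11}>7$, a contradiction.

By Lemma 5 and Theorem 7(iii), our procedure returns two conditionals equivalent to $\mathcal R^{prob}$, and every generator of $P$ entails them. ∎

## 8 Outlook

Our results concern exact positive distributions with known kernels. Finding the relevant relations in noisy frequencies is a separate problem, which we have not addressed. The running time is polynomial in the size of the probability table, and hence exponential in the number of atoms.

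Two quantitative questions remain. The constant in Theorem 10 is not explicit, so the theorem does not say how many digits the probabilities must have before exceptions become rare. For faithful ME-models arising from irrational probabilities, we find a smallest faithfully represented set, but our guarantee for the size of a generator is only the factor two of Theorem 7(ii). We do not know whether this factor can be removed in polynomial time.
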